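# RADIUS-FREE AND DIMENSION-FREE LABEL COMPLEXITY FOR NONSMOOTH OPTIMIZATION OF STOCHASTIC POLICIES FROM HUMAN PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing methods for nonsmooth policy optimization from human preferences spend fresh labels on every update. Their label cost therefore diverges as the Goldstein radius δ shrinks. We show that stochastic policies can avoid this cost. Assume that returns are bounded and that the preference link is known and has a Lipschitz inverse. Assume also that the learner can evaluate the likelihood and score of its own policy, and that the score norm has an exponential tail at scale κ. We give an algorithm that finds a (δ, ϵ)-Goldstein stationary policy, at most ϵ/κ below the initial policy in value, from $\widetilde O((\kappa/\epsilon)^3)$ preference labels. Given κ, neither δ nor the policy dimension enters this bound, even logarithmically. No smoothness, reward class, or global coverage condition is needed. The algorithm also uses $\widetilde O(\delta^{-1}\epsilon^{-7})$ unlabeled rollouts. The label bound is optimal up to logarithms: for κ = 1, δ ≤ ϵ, and dimension of order 1/ϵ, the same guarantee requires $\widetilde\Omega(\epsilon^{-3})$ labels even when the environment is known. Our main tool is a telescoping hierarchy of holdout samples. From $\widetilde O(\alpha^{-2})$ labels, it constructs a surrogate return that passes, to accuracy α, a bounded test that may depend arbitrarily on the surrogate itself.

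## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) trains an agent from judgments of its behavior when a numerical reward is unavailable (Christiano et al., 2017). It consumes two resources. Rollouts require computation or interaction, while preference labels require human attention. We study how many labels are necessary. A policy with parameter $x\in\mathbb R^d$ induces a trajectory law $\mathbb P_x$, each trajectory has an unobserved return $r(\tau)$, and the goal is

$$\max_{x\in\mathbb R^d}\ J(x):=\mathbb E_{\tau\sim\mathbb P_x}[r(\tau)].\tag{1}$$

A parametric reward model lets one label inform many updates, but its guarantees depend on the model class being adequate. Zhang & Ying (2025) avoid such a class by comparing trajectories of perturbed policies. Anonymous (2027), the starting point of this work, extends that approach to nonsmooth objectives and uses momentum to carry information between updates. It reaches (δ, ϵ)-Goldstein stationarity with $O(d^3\delta^{-5}\epsilon^{-11/2})$ labels, and it closes by suggesting that stronger ways of reusing past preferences could do better.

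Better gradient estimates alone cannot remove the radius. First-order nonsmooth optimization takes order $\delta^{-1}\epsilon^{-3}$ steps, even with exact gradients (Cutkosky et al., 2023; Kornowski, 2026). Reusing labels across steps creates a different problem, because the optimizer can overfit them. Uniform convergence prevents overfitting, but it introduces the dimension. This leads to our question:

> **If past preferences can be reused freely and no reward class is assumed, do nonsmoothness and dimension cost any human labels?**

### 1.1 Contributions

For stochastic policies with computable, light-tailed scores, the answer is no, up to logarithms in 1/ϵ. Throughout, returns are bounded and the link is known with a Lipschitz inverse.

- **A label bound without δ or d.** Theorem 5 finds a (δ, ϵ)-stationary policy that nearly preserves the initial value, using $\widetilde O(\epsilon^{-3})$ labels at a fixed score scale. The labels are collected on-policy in $\widetilde O(1/\epsilon)$ batches. The number of additional unlabeled rollouts is polynomial in 1/δ and 1/ϵ.
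- **Label reuse at polylogarithmic overhead.** An auditor inspects a surrogate return and proposes a bounded vector-valued test. Theorem 2 finds a surrogate that passes its own test to accuracy α using $\widetilde O(\alpha^{-2})$ labels, for every auditor. Up to logarithms, this is the cost of estimating one fixed mean.
- **A matching lower bound.** Theorem 6 shows that $\widetilde\Omega(\epsilon^{-3})$ Bradley–Terry labels are necessary for the guarantee of Theorem 5 when δ ≤ ϵ and $d\ge C/\epsilon$. The learner may know the environment, use unlimited computation, and compare any two trajectories.

**Notation.** Vector norms are Euclidean, $(a)_+=\max\{a,0\}$, and $\operatorname{clip}_b$ is projection onto the centered ball of radius $b$. For a function of trajectories, $\|\cdot\|_2$ is the $L^2$ norm under the current sampling law. Symbols $c,C,c_0,C_1,\dots$ denote positive universal constants. Tildes hide logarithms. In label counts under Assumption 1, these logarithms never involve δ or $d$.

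## 2 PRELIMINARIES

**Preference-based policy optimization.** Consider an episodic MDP with horizon $K$, standard Borel state and action spaces, and unknown dynamics. The return is an arbitrary measurable function of the whole trajectory. The initial parameter is $x_1$, and $\Delta=\sup J-J(x_1)$. We abbreviate expectation under $\mathbb P_x$ by $\mathbb E_x$.

**Preference feedback.** A query on $(\tau,\tau')$ returns an independent bit with mean $\sigma(r(\tau)-r(\tau'))$. A pair may be queried repeatedly, and every bit counts as one label.

**Likelihoods and surrogates.** The law $\mathbb P_x$ has density $\pi_x(\tau)=\prod_{i=0}^{K-1}\pi_{x,i}(a_i\mid s_i)$ with respect to a measure $d\tau$ that contains the dynamics and does not depend on $x$. The learner can evaluate $\pi_x(\tau)$ and the score $s_x(\tau)=\nabla_x\log\pi_x(\tau)$, which we set to zero where the gradient does not exist. Given a center $x$, write $w_y=\pi_y/\pi_x$. A *surrogate* is any bounded measurable function $h$ of the trajectory, and its objective is $J_h(y)=\mathbb E_y h$.

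**Stationarity.** Let $\partial$ denote the Clarke subdifferential.

**Definition 1 (Goldstein stationarity).** *A point $x$ is (δ, ϵ)-stationary for $J$ if $\partial_\delta J(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial J(y)$ contains a vector of norm at most ϵ.*

Stationarity alone permits returning the worst policy. Our upper and lower bounds therefore both require the output to be nearly as good as $x_1$.

**Definition 2 (Auditor).** *An auditor is a randomized procedure that receives a surrogate $h$ and returns a test $\Gamma$, which is a function from trajectories into the unit ball of a Euclidean space. It may use rollouts, but it has no direct access to the labeled data.*

## 3 Algorithm

We state the algorithms in units where the constants κ and $L_\sigma$ of Section 4 equal one.

Algorithm 1 collects one batch of labels in each trust region. Algorithm 3 optimizes a surrogate inside that region without labels. It claims either to have improved the value or to have found nearby gradients with a small average. Both claims are linear in the surrogate, so one test Γ expresses them. Algorithm 2 adjusts the surrogate until this test has nearly the same value for the true return.

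**Algorithm 1: Audited trust-region ascent**

Require: $x_1$, δ, ϵ, and a failure probability ζ.

1. Set $b=C\log(1/(\epsilon\zeta))$, $\rho=1/b$, and $\alpha=\epsilon\rho/4000$. Replace δ by $\min\{\delta,\rho\}$.
2. For $k=1,\dots,\lceil16b/\epsilon\rceil+1$:
   - Run Algorithm 2 with $P=\mathbb P_{x_k}$ and accuracy α. Its auditor is Algorithm 3 with center $x_k$.
   - Take the point $y$ and the flag from the auditor's last call. If the flag is *stop*, return $y$. Otherwise set $x_{k+1}=y$.

Algorithm 2 has its own accuracy α and failure probability ζ. Put $\lambda=\log(1/(\alpha\zeta))$ and $m=\lceil C_1\lambda\rceil$. Let $L$ be the least positive integer with $24\sqrt m\,L2^{-L}\le\alpha$, and set

$$\beta=2^{-L},\qquad B=\operatorname{arcosh}(2/\beta),\qquad \eta_j=2^{j-L}/36,\qquad n=4^L\lceil C_3\lambda^3\rceil.\tag{2}$$

Thus $L,B=O(\lambda)$ and $1/\beta=O(\lambda^{3/2}/\alpha)$.

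The labels are stored in linear functionals $Y_1,\dots,Y_L$, which we call *sketches*. For a trajectory pair, let $Z_\ell$ be $\sigma^{-1}$ applied to the frequency of its first $4^\ell$ labels, after projecting that frequency onto $[\sigma(-H),\sigma(H)]$. Here $H$ bounds the returns, and $Z_{-1}=0$. To build $Y_j$, draw for each $\ell=0,\dots,j$ a fresh set $D_{j\ell}$ of $n4^{-\ell}$ pairs from $P\otimes P$, with $4^\ell$ labels per pair. Define

$$Y_j(\phi)=\sum_{\ell=0}^j\frac{4^\ell}{n}\sum_{(\tau,\tau')\in D_{j\ell}}\phi(\tau)(Z_\ell-Z_{\ell-1})\quad(1\le j\le L),\qquad Y_0=0.\tag{3}$$

**Algorithm 2: Telescoping holdouts**

Require: a trajectory law $P$, an auditor, α, and ζ.

1. Collect the sketches (3). Set $\phi_1=\dots=\phi_L=0$.
2. Let $A=\{\tau:\max_j|\phi_j(\tau)|\le B\}$, $h_j=9\cdot2^{-j}\sinh\phi_j$, and $h=\mathbf 1_A\sum_jh_j$.
3. Call the auditor on $h$ to obtain Γ. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m$. Set $q_i=\operatorname{clip}_1(\langle\xi_i,\Gamma\rangle/\sqrt m)$ and $\mathcal Q=\{\pm\mathbf 1_Aq_i:i\le m\}$.
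4. From $\lceil C\lambda\beta^{-4}\rceil$ fresh unlabeled rollouts, compute empirical means $e_j(q)$ of $qh_j$ under $P$.
5. Find the smallest $j$ for which some $q\in\mathcal Q$ satisfies $Y_j(q)-Y_{j-1}(q)-e_j(q)>2\beta$. If there is none, return $h$ and the auditor's last output.
6. With the first such $q$, update $\phi_j\leftarrow\phi_j+\eta_jq$. Abort if level $j$ has now been updated $325\cdot4^{L-j}$ times. Otherwise go to line 2.

Every surrogate satisfies $|h|\le\bar h:=18/\beta$. It can be evaluated on a new trajectory by replaying the stored updates.

**Algorithm 3: Momentum search on a surrogate**

Require: a center $x$, a surrogate $h$, a window length $N$, and $\nu=\min\{\delta/2,\epsilon\rho/(512\bar h)\}$.

1. Set $y=x$ and the flag to *move*. Repeat lines 2–3 at most $\lfloor\rho/\delta\rfloor$ times.
2. Set $y_0=y$ and $u_1=0$. For $t=1,\dots,N$:
   - Set $y_t=y_{t-1}+\delta u_t/(2N)$.
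   - Let $z_t$ be a uniform point of $[y_{t-1},y_t]$ plus an independent uniform point of the ball of radius ν.
   - Draw $\tau_t\sim\mathbb P_{z_t}$ and set $\widehat g_t=h(\tau_t)\operatorname{clip}_b(s_{z_t}(\tau_t))$.
   - Set $u_{t+1}=\operatorname{clip}_1\big(u_t+\widehat g_t/(b\bar h\sqrt N)\big)$.
3. If $\|N^{-1}\sum_t\widehat g_t\|\le\epsilon/2$, set the flag to *stop* and leave the loop. Otherwise set $y=y_N$.
4. Return $y$, the flag, and $\Gamma=\operatorname{clip}_7(\Gamma^0)/7$, where the last window defines

$$\Gamma^0=\Big(w_y-1,\ \frac\rho N\sum_{t=1}^Nw_{z_t}s_{z_t}\Big).\tag{4}$$

Line 2 is the online-to-nonconvex method of Cutkosky et al. (2023). The new component is Algorithm 2. Its first sketch is consulted so often that the optimizer may overfit it. Level $j$ corrects the preceding level by learning the *difference* $Y_j-Y_{j-1}$. On the functions encountered, this difference has size about $2^{-j}$, so it causes only $O(4^{L-j})$ updates. Few updates reveal little about the deeper sketches, which keeps the next difference smaller still. The last sketch causes only a constant number of updates and remains accurate.

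## 4 Theoretical framework and complexity

We first establish the accuracy of the reused labels. We then analyze the search on a surrogate, combine the two results, and give the lower bound.

**Assumption 1.** *For every τ, the map $x\mapsto\pi_x(\tau)$ is positive and locally Lipschitz. For some κ > 0 and almost every $x$, $\mathbb E_x\exp(\|s_x\|/\kappa)\le3$.*

**Assumption 2.** *All returns lie in $[0,H]$.*

**Assumption 3.** *The known link $\sigma$ takes values in $(0,1)$ and is an increasing bijection from $[-H,H]$ onto $[\sigma(-H),\sigma(H)]$. Its inverse on that interval is $L_\sigma$-Lipschitz.*

Assumptions 2 and 3 are those of Anonymous (2027). Assumption 1 strengthens that paper's requirement that $J$ be Lipschitz, but it does not require the score to be continuous. It covers the following policies.

- If each action log-probability is $\kappa_1$-Lipschitz in $x$, take $\kappa=K\kappa_1$. This includes softmax policies with Lipschitz logits. It also includes the softmax–sparsemax mixtures of Anonymous (2027), because an action in the sparsemax support has softmax probability at least $1/(e|\mathcal A|)$.
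- For a Gaussian policy with an $L_0$-Lipschitz mean and covariance $\varsigma^2I_{d_a}$, take $\kappa=2KL_0\sqrt{d_a}/\varsigma$.

The constant κ may grow with model size for a particular architecture. This is the only way in which $d$ can enter our upper bound.

Multiplying parameters by κ and dividing returns by $L_\sigma$ gives $\kappa=L_\sigma=1$. Assumption 3 then implies $H\le1/2$. Sections 4.1 and 4.2 use these units.

### 4.1 Accuracy of reused preferences

Fix any trajectory law $P$ and put $\bar r=r-\mathbb E_Pr$. Call a function φ *$j$-good* if

$$|Y_j(\phi)-\mathbb E_P[\phi\bar r]|\le2^{-j}(\|\phi\|_2+1).\tag{5}$$

Every bounded function is 0-good.

**Lemma 1.** *Suppose Assumptions 2–3 hold. Given $C_2$, choose $C_3$ in (2) sufficiently large. For $1\le j\le L$, any fixed φ with $|\phi|\le B+1$ is $j$-good with probability at least $1-2\exp(-C_2\lambda4^{L-j})$.*

**Theorem 2.** *Suppose Assumptions 2–3 hold and $\alpha,\zeta\in(0,1/4]$. For every auditor, Algorithm 2 uses one batch of $O(\alpha^{-2}\lambda^8)$ labels and makes $O(\alpha^{-2}\lambda^3)$ auditor calls. With probability at least $1-\zeta$, it returns a surrogate $h$ whose test Γ satisfies*

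$$\big\|\mathbb E_P[(\bar r-h)\Gamma]\big\|\le\alpha.\tag{6}$$

Appendix B proves both statements. The possible tests need not form a class of bounded complexity, and $h$ need not be close to $\bar r$.

### 4.2 Momentum on the surrogate

The next lemma shows that rollouts from one center cover its whole trust region.

**Lemma 3.** *Suppose Assumption 1 holds. For bounded $h$, the objective $J_h$ is $2\|h\|_\infty$-Lipschitz, and $\nabla J_h(y)=\mathbb E_y[hs_y]$ almost everywhere. If $b\ge1$, $\rho=1/b$, and $\|y-x\|\le\rho$, then*

$$\mathbb E_x(w_y-e)_+\le9e^{-b},\qquad\mathbb E_x(\rho w_y\|s_y\|-e)_+\le12e^{-b},\tag{7}$$

*where the second bound holds for almost every $y$.*

**Proposition 4.** *Suppose Assumption 1 holds, $\delta\le\rho=1/b\le1$, $|h|\le\bar h$, and $\bar he^{-b}\le\epsilon\rho/10^4$. For $\zeta'\in(0,1/4]$, take $N=\lceil C(b\bar h/\epsilon)^2\log(1/(\delta\zeta'))\rceil$. All points visited by Algorithm 3 lie within ρ of $x$. With probability at least $1-\zeta'$:*

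*(a) If the flag is* move, *then $J_h(y)-J_h(x)\ge\epsilon\rho/16-\epsilon\rho/128$.*

*(b) If the flag is* stop, *then $J_h(y)-J_h(x)\ge-\epsilon\rho/128$. Moreover, the last window satisfies $\|z_t-y\|\le\delta$ for all $t$ and $\|N^{-1}\sum_t\nabla J_h(z_t)\|\le5\epsilon/8$.*

The proofs are in Appendix C.

### 4.3 Goldstein stationarity and total complexity

We now return to the original units.

**Theorem 5.** *Suppose Assumptions 1–3 hold. Let $\delta>0$, $0<\epsilon\le\kappa L_\sigma/4$, $\zeta\in(0,1/4]$, and $\mathcal L=\log(\kappa L_\sigma/(\epsilon\zeta))$. With probability at least $1-\zeta$, Algorithm 1 returns $\widehat x$ with*

$$\operatorname{dist}(0,\partial_\delta J(\widehat x))\le\epsilon,\qquad J(\widehat x)\ge J(x_1)-\epsilon/\kappa,\tag{8}$$

*and the number of preference labels is at most*

$$C\Big(1+\frac{\kappa\Delta}{\epsilon}\Big)\Big(\frac{\kappa L_\sigma}{\epsilon}\Big)^2\mathcal L^{11}.\tag{9}$$

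*They are collected in at most $1+C\mathcal L\kappa\Delta/\epsilon$ batches. For fixed κ, $L_\sigma$, and ζ, and for δ ≤ 1, every run uses $\widetilde O(\epsilon^{-3})$ labels and $\widetilde O(\delta^{-1}\epsilon^{-7})$ rollouts.*

The proof is in Appendix D.

**Remark 1.** *Lipschitz continuity of $J$ alone cannot give a radius-free bound. Consider the deterministic one-step policy $a=x\in\mathbb R$. Let $r(a)=2\epsilon\operatorname{dist}(a-\theta,2\mathbb Z)$, where $\theta\in\{0,3\delta\}$, $\delta\le1/6$, and $\epsilon\le1/2$. The two instances have disjoint stationary sets, and their return differences agree to within $12\epsilon\delta$. Distinguishing them takes $\Omega(\delta^{-2}\epsilon^{-2})$ Bradley–Terry labels.*

**Remark 2.** *Theorem 5 also applies in the black-box setting of Anonymous (2027), where $J$ is only $G$-Lipschitz and $\epsilon\le G$. Draw $x'\sim\mathcal N(x,\varsigma^2I)$ as a first action and then execute policy $x'$. This satisfies Assumption 1 with $\kappa=2\sqrt d/\varsigma$. Choose $\varsigma=\delta/\big(2\sqrt d+2\sqrt{2\log(4G/\epsilon)}\big)$. The perturbation exceeds δ/2 with probability at most $\epsilon/(4G)$, so the smoothed gradient at any $z$ lies within ϵ/2 of $\partial_{\delta/2}J(z)$. Applying the theorem at (δ/2, ϵ/2) gives a (δ, ϵ)-stationary point of $J$ from $\widetilde O(d^3\delta^{-3}\epsilon^{-3})$ labels for small δ and ϵ.*

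### 4.4 A matching lower bound

**Theorem 6.** *Let ϵ be sufficiently small, $0<\delta\le\epsilon$, and $d\ge C/\epsilon$. There are a one-step policy class on finitely many actions, with 1-Lipschitz log-probabilities, an initial point $x_1$, and a finite family of returns in $[0,1]$ with the following property. Every learner that uses at most $c\,\epsilon^{-3}/\log^9(1/\epsilon)$ Bradley–Terry labels achieves (8), with κ = 1, with probability at most 1/8 on some member of the family. The learner may know the policy class and the family, and may adaptively compare any two actions.*

Appendix E embeds a binary tree in parameter space. Every acceptable stationary point identifies a hidden leaf of depth $\widetilde\Theta(1/\epsilon)$. Each short stretch of the path to that leaf costs $\widetilde\Omega(\epsilon^{-2})$ labels.

## 5 Comparisons

**Table 1:** Feedback needed for (δ, ϵ)-stationarity, with problem constants fixed. The rows use different access models.

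| Result | Access and assumptions | Feedback cost |
|---|---|---|
| Anonymous (2027) | Trajectory comparisons, Lipschitz $J$ | $O(d^3\delta^{-5}\epsilon^{-11/2})$ |
| Chayti et al. (2026) | Comparisons of objective values, suitably analytic inverse link | $O(d^2\delta^{-3}\epsilon^{-3})$ |
| Cutkosky et al. (2023) | Unbiased stochastic gradients | $O(\delta^{-1}\epsilon^{-3})$ |
| Theorem 5 | Trajectory comparisons, Assumptions 1–3, extra rollouts | $\widetilde O(\epsilon^{-3})$ |
| Theorem 6 | Known environment, guarantee (8), δ ≤ ϵ, $d\ge C/\epsilon$ | $\widetilde\Omega(\epsilon^{-3})$ |

The first two methods do not use policy likelihoods. Once likelihoods are available, the natural competitor is the third method run with score-function gradients. It already avoids $d$, but it spends new feedback at every step. Theorem 5 removes its factor $1/\delta$. For δ = ϵ, the label exponent falls from four to three, and it remains three for arbitrarily smaller radii. This is consistent with oracle lower bounds, since our algorithm still takes many unlabeled gradient steps.

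## 6 Conclusion

For stochastic policies with computable, light-tailed scores, $\widetilde O(\epsilon^{-3})$ preference labels suffice to find a Goldstein stationary policy that nearly preserves the initial value, at every radius and in every dimension. The exponent is optimal for δ ≤ ϵ and $d\ge C/\epsilon$. The result concerns labels only: the rollout count and the logarithmic factors are large, and we make no claim of practical efficiency. Our lower bound uses the value requirement in (8), so it does not cover the task of finding an arbitrary stationary point.

## A Related Work

**Policy optimization from preferences.** The feedback model and the clipped inverse-link estimator come from Zhang & Ying (2025) and Anonymous (2027). Chayti et al. (2026) remove the inversion bias for suitably analytic links. They also prove an $\Omega(d^2\delta^{-2}\epsilon^{-2})$ lower bound for comparisons of objective values. Our sketches apply multilevel Monte Carlo (Giles, 2008) to the clipped estimator, so they need only a Lipschitz inverse.

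**Sample reuse in optimization.** Reweighting one batch within a trust region is standard (Schulman et al., 2015). Montenegro et al. (2025) analyze trajectory reuse for smooth policies with bounded divergences between policies. Kornowski et al. (2025) transfer empirical Goldstein stationarity to the population, with a sample size that depends on dimension. Paczolay et al. (2026) prove policy-gradient lower bounds in a black-box model that reveals only rewards and scores. Theorem 6 allows complete knowledge of the trajectory laws.

**Auditing and adaptive data analysis.** Updating a predictor along a violated test is the basic step of multicalibration (Hébert-Johnson et al., 2018). Tests that inspect the predictor appear in outcome indistinguishability (Dwork et al., 2021). Such boosting takes $O(\alpha^{-2})$ steps. It costs $\widetilde O(\alpha^{-4})$ labeled examples with fresh data, or $\widetilde O(\alpha^{-3})$ with the general mechanism of Bassily et al. (2016). Counting transcripts to protect a holdout is due to Dwork et al. (2015) and Blum & Hardt (2015). We apply that argument to a hierarchy in which each learner fits the difference of two holdouts.

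## B Proofs for the reused preference data

### B.1 Proof of Lemma 1

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose independent variables satisfy $\sum_i\mathbb E|X_i|^k\le\frac{k!}2va^{k-2}$ for all integers $k\ge2$. Then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2vu}+au$ with probability at least $1-2e^{-u}$.

Condition on a pair with return difference $z$. The error $|Z_\ell-z|$ is at most the error of a Bernoulli frequency based on $4^\ell$ labels. The binomial variance and Hoeffding's inequality give

$$\mathbb E|Z_\ell-z|\le2^{-\ell}/2,\qquad\mathbb E|Z_\ell-Z_{\ell-1}|^k\le k!\,(C2^{-\ell})^k.$$

For $\ell=0$, the second bound uses $|Z_0|\le1/2$. The expectations in (3) telescope, and $\mathbb E[z\mid\tau]=\bar r(\tau)$. Hence

$$|\mathbb EY_j(\phi)-\mathbb E_P[\phi\bar r]|\le2^{-j}\|\phi\|_2/2.$$

Each of the $n4^{-\ell}$ summands with index ℓ has $k$th absolute moment at most $k!(C2^\ell/n)^k\|\phi\|_2^2(B+1)^{k-2}$. Bernstein's inequality therefore gives

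$$|Y_j(\phi)-\mathbb EY_j(\phi)|\le C\|\phi\|_2\sqrt{Lu/n}+C2^j(B+1)u/n.$$

Take $u=C_2\lambda4^{L-j}$. For sufficiently large $C_3$, the right side is at most $2^{-j}(\|\phi\|_2/2+1)$. Adding the bias proves (5). □

### B.2 Proof of Theorem 2

The update caps limit the number of rounds to $R=110\cdot4^L=O(\lambda^3/\alpha^2)$. The sketches use $\sum_j(j+1)n=O(\lambda^8/\alpha^2)$ labels. Updates have magnitude at most one and vanish outside $A$, so $|\phi_j|\le B+1$ always.

Generate the randomness of each round from its own independent seed. This seed supplies the auditor's randomness and rollouts, the Gaussian vectors, and the rollouts in line 4. All seeds are independent of the sketches.

**Step 1: events that use fresh randomness.** Since $|qh_j|\le9/\beta$ for $q\in\mathcal Q$, Hoeffding's inequality shows that, with probability at least $1-\zeta/4$, every round satisfies

$$|e_j(q)-\mathbb E_P[qh_j]|\le\beta\quad\text{for all }j\text{ and }q\in\mathcal Q.\tag{10}$$

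In a given round, write $v=\mathbb E_P[(\bar r-h)\Gamma]$. The vectors $\xi_i$ are independent of $v$ and Γ. Each satisfies $|\langle\xi_i,v\rangle|\ge\|v\|/2$ with probability at least 1/2. Also $\mathbb E_\xi\mathbb E_P(|\langle\xi,\Gamma\rangle|-\sqrt m)_+\le2e^{-m/2}$ and $|\bar r-h|\le19/\beta$. By Markov's inequality, the bounds

$$\max_i|\langle\xi_i,v\rangle|\ge\frac{\|v\|}2,\qquad\max_i\Big|\langle\xi_i,v\rangle-\sqrt m\,\mathbb E_P[(\bar r-h)q_i]\Big|\le\frac\alpha4\tag{11}$$

fail in some round with probability at most $R\big(2^{-m}+152me^{-m/2}/(\alpha\beta)\big)$. Both $R$ and $1/\beta$ are polynomial in $m/\alpha$, so this is at most ζ/4 for large $C_1$.

**Step 2: the functions encountered are good.** Fix $j\ge1$ and condition on all seeds and on $Y_1,\dots,Y_{j-1}$. Call a round *deep* if line 5 finds no violation at levels $1,\dots,j-1$. Given the current state, the conditioned variables determine whether a round is deep. If it is not, they also determine its update.

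Thus the run depends on $Y_j,\dots,Y_L$ only through the outcomes of deep rounds. An update is specified by a level and a signed test index, which give at most $2mL$ possibilities. The number of deep updates is at most

$$\sum_{i\ge j}325\cdot4^{L-i}\le434\cdot4^{L-j}.$$

For every word of at most this length, simulate the algorithm using that word as its list of deep updates. Record $\phi_j$ and, if $j<L$, $\phi_{j+1}$ after the last letter. Also record the $2m$ signed tests of the next deep round, if one occurs. This produces at most

$$(2m+2)(2mL+1)^{434\cdot4^{L-j}}\le\exp(C\lambda4^{L-j})$$

functions. They are bounded by $B+1$ and independent of $Y_j$.

Apply Lemma 1 with large $C_2$ and take a union bound over these functions and over $j$. With probability at least $1-\zeta/2$, both of the following hold:

- Every value taken by $\phi_j$ is $j$-good and $(j-1)$-good, for every $j$.
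- If the algorithm returns, every test in its final list $\mathcal Q$ is $L$-good.

From now on, assume these events together with (10) and (11).

**Step 3: no cap is reached.** Fix $j$ and abbreviate $s=2^{-j}$, $\eta=\eta_j=\beta/(36s)$, and $D=Y_j-Y_{j-1}$. Let $\phi^k$ be $\phi_j$ after its $k$th update, and put $\Psi_k=\mathbb E_P\cosh\phi^k$. We prove by induction that

$$\Psi_k\le2-4k\eta^2.\tag{12}$$

Initially $\Psi_0=1$. If the update from $\phi^t$ uses $q$, then line 5 and (10) give

$$\mathbb E_P[q\sinh\phi^t]\le\frac{D(q)-\beta}{9s}.$$

For $|y|\le1$, we have $\cosh(a+y)\le\cosh a+y\sinh a+y^2\cosh a$. Sum this inequality over the first $k$ updates. Linearity of $D$ and the induction hypothesis yield

$$\Psi_k\le1+\frac{D(\phi^k)}{9s}-\frac{k\eta\beta}{9s}+2k\eta^2=1+\frac{D(\phi^k)}{9s}-2k\eta^2.$$

The function $\phi^k$ is good for both sketches, so their common target in (5) cancels:

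$$D(\phi^k)\le3s(\|\phi^k\|_2+1)\le\tfrac92s\Psi_k.$$

The last inequality uses $\Psi_k\ge1+\|\phi^k\|_2^2/2$. Substitution proves (12). Since $\Psi_k\ge1$, it follows that $k\le1/(4\eta^2)=324\cdot4^{L-j}$. The algorithm therefore returns without aborting.

**Step 4: the returned surrogate passes its test.** By (12) and Markov's inequality, $P(A^c)\le2L/\cosh B=L\beta$. In the final round, every $q\in\mathcal Q$ and every $j$ satisfy

$$Y_j(q)-Y_{j-1}(q)-\mathbb E_P[qh_j]\le3\beta.$$

Sum over $j$. The test $q$ is $L$-good and vanishes outside $A$, so $\mathbb E_P[q(\bar r-h)]\le(3L+2)\beta$. The list $\mathcal Q$ contains both signs, and $|\bar r-h|\le1/2$ outside $A$. Consequently,

$$|\mathbb E_P[q_i(\bar r-h)]|\le6L\beta\le\frac{\alpha}{4\sqrt m}\quad\text{for all }i.$$

Now (11) gives $\|v\|/2\le\alpha/4+\alpha/4$, which is (6). □

## C Proofs for the surrogate search

### C.1 Proof of Lemma 3

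At almost every parameter, Assumption 1 implies $\mathbb E\|s\|\le2$ and $\mathbb E(\|s\|-b)_+\le3e^{-b}$. Put $z_t=x+t(y-x)$. By the theorems of Rademacher and Fubini, almost every pair $(x,y)$ has two properties. These moment bounds hold at $z_t$ for almost every $t$, and for almost every τ,

$$\pi_y-\pi_x=\int_0^1\pi_{z_t}\langle s_{z_t},y-x\rangle\,dt.$$

Hence $\int|\pi_y-\pi_x|\,d\tau\le2\|y-x\|$, and Fatou's lemma extends this bound to all pairs. This proves Lipschitz continuity of $J_h$. Integrating the displayed identity against $h$ identifies its gradient almost everywhere.

Now let $\ell=\|y-x\|\le1/b$. Along the same segments,

$$\frac d{dt}\big(e^{-b\ell t}\pi_{z_t}\big)\le\ell\,\pi_{z_t}(\|s_{z_t}\|-b)_+.$$

Integration in $t$ gives

$$(\pi_y-e\pi_x)_+\le e\ell\int_0^1\pi_{z_t}(\|s_{z_t}\|-b)_+\,dt.$$

Integrating over τ proves the first bound in (7), and Fatou's lemma again extends it to all pairs. The second bound follows from

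$$(\rho w_y\|s_y\|-e)_+\le\rho w_y(\|s_y\|-b)_++(w_y-e)_+.\qquad\square$$

### C.2 Proof of Proposition 4

Each window moves at most δ/2, and $\nu\le\delta/2$. This proves the distance claims. Conditional on the past, each $z_t$ has a density, so the almost-everywhere statements of Lemma 3 hold at $z_t$ almost surely.

Let $f$ be the average of $J_h$ over balls of radius ν. Then $|f-J_h|\le2\bar h\nu\le\epsilon\rho/256$. Integration along the step gives

$$\mathbb E[\langle\nabla J_h(z_t),u_t\rangle\mid\text{past}]=\frac{2N}\delta\big(f(y_t)-f(y_{t-1})\big).$$

We have $\|\widehat g_t\|\le b\bar h$. Given $z_t$, its bias for $\nabla J_h(z_t)$ is at most $3\bar he^{-b}\le\epsilon/16$.

Pinelis (1994, Theorem 3.5) shows that a sum of $N$ Hilbert-space martingale differences, each bounded by $a$, has norm above $u$ with probability at most $2\exp(-u^2/(2Na^2))$. Apply this twice in each of the at most $1/\delta$ windows. With probability at least $1-\zeta'$, every window satisfies

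$$\Big\|\frac1N\sum_t\big(\widehat g_t-\nabla J_h(z_t)\big)\Big\|\le\frac\epsilon8,\qquad\frac1N\sum_t\langle\widehat g_t,u_t\rangle\le\frac2\delta\big(f(y_N)-f(y_0)\big)+\frac\epsilon8.\tag{13}$$

The update of $u_t$ is projected online gradient ascent. Telescoping $\|u_t-u\|^2$ for a unit vector $u$ in the direction of $\sum_t\widehat g_t$ gives

$$\frac1N\sum_t\langle\widehat g_t,u_t\rangle\ge\Big\|\frac1N\sum_t\widehat g_t\Big\|-\frac{b\bar h}{\sqrt N},$$

and $b\bar h/\sqrt N\le\epsilon/8$. Thus every window that does not stop increases $f$ by at least $\epsilon\delta/8$.

In case (a), there are $\lfloor\rho/\delta\rfloor\ge\rho/(2\delta)$ such windows. In case (b), $f(y)\ge f(x)$, and the gradient bound follows from line 3 and (13). Replacing $f$ by $J_h$ costs at most $\epsilon\rho/128$. □

## D Proof of Theorem 5

Work in normalized units. Let $S=\lceil16b/\epsilon\rceil+1$ be the cap on phases. Give each run of Algorithm 2 failure probability $\zeta/(2S)$. Give each of its at most $R$ auditor calls failure probability $\zeta'=\zeta/(2SR)$.

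The quantity $\bar h=18/\beta$ is bounded by a fixed polynomial in $b/\epsilon$. For a large enough constant in the definition of $b$, we therefore have $\bar he^{-b}\le\epsilon\rho/10^4$. Each auditor call uses fresh randomness, so Proposition 4 applies conditionally on its input. With probability at least $1-\zeta$, its conclusion holds in every call and (6) holds in every phase.

Consider the last call of a phase with center $x$. Since $1+2e<7$, the bounds (7) imply

$$\mathbb E_x\|\Gamma^0-7\Gamma\|=\mathbb E_x(\|\Gamma^0\|-7)_+\le21e^{-b}.$$

Together with (6), this gives

$$\big\|\mathbb E_x[(\bar r-h)\Gamma^0]\big\|\le7\alpha+21(\bar h+1)e^{-b}\le\frac{\epsilon\rho}{128}.\tag{14}$$

Because $J_{\bar r}=J-J(x)$, Lemma 3 identifies the vector in (14) almost surely as

$$\Big(\,[J(y)-J(x)]-[J_h(y)-J_h(x)],\ \ \frac\rho N\sum_t[\nabla J(z_t)-\nabla J_h(z_t)]\,\Big).$$

If the flag is *move*, the first coordinate and Proposition 4(a) give $J(y)-J(x)\ge\epsilon\rho/32$. There are at most $32b\Delta/\epsilon\le16b/\epsilon$ such phases, so some phase stops.

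In that phase, $J(y)\ge J(x)-\epsilon\rho/64\ge J(x_1)-\epsilon$. The second coordinate and Proposition 4(b) give

$$\Big\|\frac1N\sum_t\nabla J(z_t)\Big\|\le\frac{5\epsilon}8+\frac\epsilon{128}\le\epsilon.$$

All $z_t$ lie within δ of $y$, so this average belongs to $\partial_\delta J(y)$. This proves (8).

Here $\lambda=O(\mathcal L)$ and $1/\alpha=O(\mathcal L/\epsilon)$. By Theorem 2, a phase uses $O(\epsilon^{-2}\mathcal L^{10})$ labels. Multiplying by the number of phases and restoring units gives (9).

Finally, every run has at most $S=\widetilde O(\epsilon^{-1})$ phases, each with $\widetilde O(\epsilon^{-2})$ rounds. A round uses $O(N/\delta+\lambda\beta^{-4})=\widetilde O(\delta^{-1}\epsilon^{-4})$ rollouts. This gives the stated worst-case costs. □

## E Proof of Theorem 6

Notation in this appendix is local. Set

$$\Lambda=4\sqrt{\log(1/\epsilon)},\quad\omega=c_0/\Lambda,\quad\kappa_0=C\Lambda^2,\quad\gamma=64\Lambda\kappa_0\epsilon,\quad T=\lfloor\omega^2/(12\gamma)\rfloor\le1/\epsilon.$$

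We choose $c_0\le1/100$ sufficiently small and then $C$ sufficiently large. We first construct a policy with $\kappa_0$-Lipschitz log-probabilities and then rescale it.

### E.1 A tree with orthogonal corners

For each binary string $v$ of length at most $T$, use the embedding of Bourgain (1986),

$$\Phi_0(v)=\sum_{u\text{ prefix of }v}\sqrt{1+|v|-|u|}\;e_u,$$

and extend it affinely along edges. It has three properties.

- Squared edge lengths lie between 1 and $1+\sum_{k\le T}1/(4k)$.
- Distinct nodes at tree distance $D$ have distance at least $\max\{1,D/3\}$. Indeed, one of them has coordinates $\sqrt1,\dots,\sqrt{\lceil D/2\rceil}$ where the other vanishes.
- Two disjoint edges, or an edge and a node outside it, have distance at least one. Some rooted subtree contains one and misses the other, and the coordinate of its root separates them.

For any $N\ge2$ subspaces of dimension at most four, some linear map into $O(\log N)$ dimensions multiplies every norm on those subspaces by a factor in $[1,2]$ (Sarlós, 2006). Apply this to the spans of all quadruples of nodes. The resulting embedding Φ has dimension $O(T)$, retains these lower bounds, and has edge lengths at most Λ.

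Append three orthonormal directions $f_1,f_2,f_3$, and color the edges with three colors so that adjacent edges differ. Replace an edge $uv$ of color $i$ by the polygonal path

$$\Phi(u),\quad\Phi(u)+f_i,\quad\Phi(v)+f_i,\quad\Phi(v).$$

This gives a subdivided tree in $\mathbb R^d$ of depth $3T$ and degree at most three. Let $Z$ be the union of its segments and $D$ its graph distance. Segments have lengths in $[1,\Lambda]$, and segments sharing a vertex are orthogonal. Segments sharing no vertex are at distance at least one, by either a color coordinate or the separation properties above. Finally, its vertices satisfy $D(a,a')\le11\|a-a'\|$.

### E.2 The policy and the returns

The actions are the vertices and one null action. For a vertex $a$, let $\mu_a$ be the distribution on vertices proportional to $100^{-D(a,\cdot)}$. The degree bound gives

$$\mathbb E_{\mu_a}D(a,\cdot)\le0.04,\qquad\|\log(\mu_a/\mu_{a'})\|_\infty\le CD(a,a').\tag{15}$$

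For adjacent vertices, let $\ell_{ab}(x)=\langle x-a,b-a\rangle/\|b-a\|^2$. Fix a smooth cutoff χ with values in $[0,1]$, equal to one on $[0,1/6]$ and zero on $[1/3,\infty)$. For $x$ within $2\omega$ of a segment $[a,b]$, define

$$Q_x=\mu_a+\ell_{ab}(x)(\mu_b-\mu_a)+\sum_{v\in\{a,b\}}\chi(\|x-v\|)\sum_{\substack{v'\sim v\\v'\notin\{a,b\}}}\ell_{vv'}(x)(\mu_{v'}-\mu_v).\tag{16}$$

The formula is symmetric in $a$ and $b$. If $x$ is within $2\omega$ of two segments, they share a vertex $a$, and orthogonality gives $\|x-a\|\le6\omega$. Both formulas then equal $\mu_a+\sum_{b\sim a}\ell_{ab}(x)(\mu_b-\mu_a)$, so $Q_x$ is well defined.

In (16), $\ell_{ab}\in[-2\omega,1+2\omega]$, and orthogonality gives $|\ell_{vv'}|\le2\omega$. For small $c_0$, (15) shows that $Q_x$ is a probability distribution within constant factors of $\mu_a$. Its log-probabilities have gradients bounded by a constant.

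These log-probabilities are $O(\Lambda^2)$-Lipschitz on the ω-neighborhood of $Z$. For $\|x-y\|\le\omega$, integrate along $[x,y]$. For larger distances, (15) bounds the difference by $C(\Lambda+\|x-y\|)=O(\Lambda/\omega)\|x-y\|$.

A real Lipschitz function on a subset extends to $\mathbb R^d$ with the same constant. Extend each log-probability from this neighborhood and renormalize. This leaves $Q_x$ unchanged there and at most doubles the constant.

The policy draws from $Q_x$ with probability

$$p(x)=\tfrac12-\min\{\operatorname{dist}(x,Z)^2,\omega^2\}\in[\tfrac14,\tfrac12]$$

and otherwise plays the null action. All its log-probabilities are $\kappa_0$-Lipschitz.

For a hidden leaf θ, set $r_\theta(a)=1-\gamma D(a,\theta)\in[1-\omega^2/2,1]$, and give the null action return zero. Then $J=pF$, where $F(x)=\mathbb E_{Q_x}r_\theta$. By (15), moving from a vertex $a$ to its neighbor toward θ increases $\mathbb E_{\mu_a}r_\theta$ by an amount in $[\gamma/2,2\gamma]$. Let $x_1$ be the root.

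### E.3 Every acceptable output identifies the leaf

We have $J(x_1)\ge1/2-\omega^2/4$, and $\epsilon\le\omega^2/4$ for small ϵ. Thus $J(x)\ge J(x_1)-\epsilon$ implies $\operatorname{dist}(x,Z)\le\omega/\sqrt2$. Put $\delta_0=\gamma/(128\Lambda)\le\omega/4$.

Suppose such an $x$ satisfies $\|x-\theta\|\ge1/10$. We find a unit vector $e$ such that, at all differentiability points of $J$ in the open ball of radius $\delta_0$ about $x$,

$$\partial_eF\ge\frac\gamma{4\Lambda},\qquad\partial_e\operatorname{dist}(\cdot,Z)^2\le4\delta_0.\tag{17}$$

*Away from vertices.* If $x$ is at least 1/10 from every vertex, only one segment is nearby. Let $e$ point along it toward θ. The distance to $Z$ is constant in this direction. Differentiating (16) gives $\partial_eF\ge\gamma/(2\Lambda)-C\omega\gamma$, which proves (17) for small $c_0$.

*Near a vertex.* Otherwise $\|x-a\|<1/10$ for some $a\ne\theta$. Let $e_0$ be the unit edge direction from $a$ toward θ, and let $e_i$, $i\ge1$, be the other edge directions. Write $y_i=\langle y-a,e_i\rangle$. On the ball, $F$ is affine. Its slope is at least $\gamma/(2\Lambda)$ along $e_0$ and along each $-e_i$ with $i\ge1$. Also,

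$$\operatorname{dist}(y,Z)^2=\|y-a\|^2-\max_{i\ge0}(y_i)_+^2.$$

If $\langle x-a,e_i\rangle>\delta_0$ for some $i\ge1$, take $e=-e_i$. Then $y_i>0$ throughout the ball, and the squared distance does not increase. Otherwise take $e=e_0$. When index zero attains the maximum, the derivative of the squared distance is nonpositive. When another index $i$ attains it, the derivative is $2y_0\le2(y_i)_+\le4\delta_0$. This proves (17).

It follows that $\partial_eJ\ge\gamma/(16\Lambda)-4\delta_0=2\kappa_0\epsilon$ on the ball. Now dilate parameter space by $\kappa_0$. The log-probabilities become 1-Lipschitz, the slope bound becomes $2\epsilon$, and the radius becomes $\kappa_0\delta_0>\delta$. Every element of the Goldstein subdifferential has inner product at least $2\epsilon$ with $e$, so the point is not stationary. Hence the vertex nearest to any output satisfying (8) is θ.

### E.4 Identifying the leaf takes many labels

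We track progress along the hidden path, in the spirit of Carmon et al. (2020). Draw θ uniformly, and set

$$n=\lceil2\log_2(1/\gamma)\rceil,\qquad S=\lfloor T/n\rfloor,\qquad M=\lfloor(1000n^2\gamma^2)^{-1}\rfloor.$$

Divide the first $Sn$ bits of θ into $S$ blocks of length $n$. Let $\ell(a)$ be the depth of the last common ancestor of $a$ and θ in the subdivided tree. Then

$$r_\theta(a)=1-\gamma\big(\operatorname{depth}(a)+3T-2\ell(a)\big).$$

Say that $a$ *reaches stage $k$* if $\ell(a)\ge3kn$. The quantity $\min\{\ell(a),3kn\}$ depends only on the first $k$ blocks.

Extend the learner so that it next queries the vertex nearest its output and then queries every action. Let $t_k$ be the first query involving a vertex that reaches stage $k$, with $t_0=1$.

Condition on the learner's seed, the first $k-1$ blocks, and all labels preceding query $t_{k-1}$. The likelihood of this history does not involve block $k$, so that block is still uniform.

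Compare the next $M$ queries with a reference process whose returns use $\min\{\ell(a),3(k-1)n\}$ in place of $\ell(a)$. Stop both processes when a query reaches stage $k$, before answering it. The reference labels do not depend on block $k$, and a vertex reaches stage $k$ for at most one value of that block. The reference process therefore reaches stage $k$ with probability at most $2M2^{-n}\le0.002$.

Before stopping, the return differences in the two processes differ by at most $6n\gamma$. Bradley–Terry labels with return differences $z$ and $z'$ have KL divergence at most $(z-z')^2/8$. By the chain rule, the stopped processes have divergence at most $4.5Mn^2\gamma^2\le0.0045$. Pinsker's inequality gives

$$\mathbb P(t_k-t_{k-1}<M)\le0.002+\sqrt{0.0045/2}<1/16.$$

By Markov's inequality, with probability at least 7/8 at least half of the $S$ stages last $M$ queries or more. On that event, $t_S\ge1+MS/2$.

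The leaf θ reaches stage $S$. By Section E.3, a learner with fewer than $MS/2$ labels therefore succeeds with probability at most 1/8 on average over θ, and hence for some θ. Finally,

$$MS\ge\frac{cT}{n^3\gamma^2}\ge\frac{c}{\epsilon^3\Lambda^{11}n^3}\ge\frac{c}{\epsilon^3\log^9(1/\epsilon)}.\qquad\square$$
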